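\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{indentfirst}
\def\re{{\mathbb{R}}}
\def\ve{{\varepsilon}}
\def\cO{{\mathcal{O}}}
\def\cC{{\mathcal{C}}}
\def\cD{{\mathcal{D}}}
\def\cN{{\mathcal{N}}}
\def\cR{{\mathcal{R}}}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\sc On the Asymptotic Cost of Stackelberg-Nash Approximate Controllability for Linear Heat Equations in $\mathbb{R}^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leader acting on a bounded open set steers a heat equation in $\re^N$ to within $\ve$ of a target at time $T$, while several followers play a Nash equilibrium. The error is measured in the Gaussian space $L^2(K)$ of the similarity variables. We study the leader's worst-case cost $\cC$ as $\ell=\log(1/\ve)\to\infty$. Let $N\ge2$, let the potential be bounded and independent of time, and let there be no first order term. Then $\log\cC\sim2\ve^{-2}\ell$ for targets in the unit ball of $H^1(K)$, and $\log\cC\sim\ell\log\ell/\log(1+T)$ for driving the unit ball of $L^2(K)$ towards zero. For initial data supported in a fixed bounded set the scale is $\ell/\log\ell$. We find the exact constant when the control region is a ball, and also when it is a plane set with finitely many components, where it is given by the Green function. For all bounded time-dependent potentials of orders zero and one, we prove upper bounds of the same three orders.
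\end{abstract}

\section{Introduction and main results}\label{sec1}

When several agents with different aims act on one diffusion process, it is natural to let one of them move first. In the Stackelberg-Nash strategy of D\'iaz and Lions \cite{DL}, a leader announces a control and the followers answer with a Nash equilibrium. D\'iaz and Lions showed that in a bounded domain the leader can approach any target, provided that the equilibrium exists and is unique. De Jesus and de Menezes \cite{JM} treated $\re^N$ by means of similarity variables and the weighted spaces of Escobedo and Kavian \cite{EK}. Both results are density statements, and give no estimate of the price paid by the leader. Our purpose is to find that price in $\re^N$.

Let $T>0$ and let $\cO,\cO_1,\dots,\cO_n$ be bounded nonempty open subsets of $\re^N$. For real potentials $a\in L^\infty(\re^N\times(0,T))$ and $b\in L^\infty(\re^N\times(0,T))^N$, the state solves
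\begin{equation}\label{state}
\left|\begin{array}{l}
\displaystyle u_t-\Delta u+au+b\cdot\nabla u=f\chi_{\cO}+\sum_{i=1}^nw_i\chi_{\cO_i}\quad\mbox{in }\re^N\times(0,T),\\[5pt]
u(0)=u_0\quad\mbox{in }\re^N.
\end{array}\right.
\end{equation}
Here $f$ is the leader and $w_1,\dots,w_n$ are the followers. Given a target $u^T$, numbers $\alpha_i>0$ and weights $\rho_i\in L^\infty(\re^N)$, put
\[
J_i=\frac12\int_0^T\!\!\int_{\cO_i}w_i^2\,dx\,dt+\frac{\alpha_i}2\int_{\re^N}\rho_i^2\,|u(T)-u^T|^2dx .
\]
The followers form a Nash equilibrium for $f$ if each $w_i$ minimizes $J_i$ when the other controls are held fixed.

Set
\[
K(y)=e^{|y|^2/4},\qquad \Theta=1+T,\qquad S=\log\Theta,
\]
and let $L^2(K)$ and $H^1(K)$ be the Lebesgue and Sobolev spaces of the measure $K\,dy$, with $|v|_{H^1(K)}^2=\int(v^2+|\nabla v|^2)K\,dy$. In the similarity variables $y=x/\sqrt{1+t}$, $s=\log(1+t)$, a final state $z(x)$ becomes $\widetilde z(y)=\Theta^{N/2}z(\sqrt\Theta\,y)$. As in \cite{JM}, we take $u_0\in L^2(K)$ and measure final states in the spaces $X$ and $X^1$ with norms
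\[
|z|_X=|\widetilde z|_{L^2(K)},\qquad |z|_{X^1}=|\widetilde z|_{H^1(K)}.
\]

The \emph{leader's cost} $\cC(u_0,u^T;\ve)$ is the infimum of $|f|_{L^2(\cO\times(0,T))}$ over the controls $f$ that admit a Nash equilibrium with
\begin{equation}\label{tol}
|u(T)-u^T|_X\le\ve .
\end{equation}
Fix a bounded nonempty open set $E$, and extend the functions of $L^2(E)$ by zero. We consider three worst-case costs:
\begin{equation*}
\left|\begin{array}{l}
\cC_1(\ve)=\sup\{\cC(0,u^T;\ve):\ |u^T|_{X^1}\le1\},\\[4pt]
\cC_2(\ve)=\sup\{\cC(u_0,0;\ve):\ |u_0|_{L^2(K)}\le1\},\\[4pt]
\cC_3(\ve)=\sup\{\cC(u_0,0;\ve):\ u_0\in L^2(E),\ |u_0|_{L^2(E)}\le1\}.
\end{array}\right.
\end{equation*}

\begin{remark}
We do not assume that the $\alpha_i$ are small, or that every $f$ has exactly one equilibrium. If there are several, the definition lets the leader choose among them. Under the hypothesis of \cite{DL,JM} there is no choice to make.
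\end{remark}

Two questions arise.

\textbf{$\bullet$ Problem 1.} Bound $\cC_1$, $\cC_2$ and $\cC_3$ for arbitrary bounded potentials.

\textbf{$\bullet$ Problem 2.} Find the leading term of $\log\cC_j(\ve)$ as $\ve\to0$.

In a smooth bounded domain, the analogues of $\cC_2$ and $\cC_3$ for a single control stay bounded, by null controllability. The analogue of $\cC_1$ is at most $e^{C/\ve}$ when $b=0$; see Fern\'andez-Cara and Zuazua \cite{FZ} and Phung \cite{Ph}. In unbounded domains null controllability can fail, as Micu and Zuazua \cite{MZ} showed. For the heat equation in $\re^N$ it holds exactly from thick sets \cite{EV,WWZZ}, and these are unbounded.

The closest results we know for bounded $\cO$ concern $a=b=0$. Wang, Wang, Zhang and Zhang \cite{WWZZ} proved that observation on a ball does not bound the final state on a larger ball, and they obtained weak interpolation inequalities for decaying data. Beauchard, Jaming and Pravda-Starov \cite{BJP} proved a spectral inequality with constant $e^{\frac12m\log m+O(m)}$ for Hermite functions of degree at most $m$. Since the dissipation is only $e^{-cm}$, the usual combination of the two gives no cost estimate. For equations with potentials, quantitative uniqueness estimates with unspecified constants in the exponent are in \cite{EFV,EKPV,ABG}.

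Throughout, $\ell=\log(1/\ve)$. We say that the equation is \emph{stationary} if $b=0$ and $a=a(x)\in L^\infty(\re^N)$. Our first two theorems concern Problem 2.

\begin{theorem}\label{T1}
Let $N\ge2$ and let the equation be stationary. Then, as $\ve\to0$,
\[
\log\cC_1(\ve)\sim\frac{2\ell}{\ve^2},\qquad\qquad \log\cC_2(\ve)\sim\frac{\ell\log\ell}{\log(1+T)}.
\]
\end{theorem}

These laws do not depend on the dimension, the control region, the potential or the followers. For localized data the geometry reappears.

\begin{theorem}\label{T2}
Let the equation be stationary, and assume one of the following.
\begin{itemize}
\item[(a)] $N\ge2$, $\cO=B_r(x_0)$, and $g(x)=\log^+(|x-x_0|/r)$.
\item[(b)] $N=2$, $\cO$ has finitely many components, and $g$ is the Green function of the unbounded component of $\re^2\setminus\overline\cO$ with $g=\log|x|+O(1)$ at infinity, extended by zero.
\end{itemize}
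If $\gamma=\sup_Eg>0$, then, as $\ve\to0$,
\[
\log\cC_3(\ve)\sim2\gamma\,\frac{\ell}{\log\ell}.
\]
The same holds if the error in \eqref{tol} is measured in $L^2(\re^N)$.
\end{theorem}

Thus the cost for localized data is unbounded, but grows more slowly than every power of $1/\ve$. The third theorem answers Problem 1.

\begin{theorem}\label{T3}
Let $N\ge1$ and let $a(x,t)$ and $b(x,t)$ be bounded. There are $c,C>0$ such that, for small $\ve$,
\[
\frac c{\ve^2}\le\log\cC_1(\ve)\le\frac{C\ell}{\ve^2},\qquad
\log\cC_2(\ve)\le C\ell\log\ell,\qquad
\log\cC_3(\ve)\le\frac{C\ell}{\log\ell}.
\]
\end{theorem}

\begin{remark}
By Theorems \ref{T1} and \ref{T2}, none of the three upper bounds can be improved in order over this class of equations when $N\ge2$. We do not claim the exact laws for $N=1$, for $b\ne0$, or for time-dependent $a$. The laws for $\cC_2$ and $\cC_3$ also hold for a dense set of individual initial data; see Remark \ref{indiv}.
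\end{remark}

The upper bounds in Theorem \ref{T3} use the frequency method of Bardos and Tartar \cite{BT} and Poon \cite{Po}, in the spirit of \cite{EFV}. The constants in Theorem \ref{T1} need a further argument. The similarity variables of the adjoint equation are centred at a time outside the observation interval. We split an adjoint solution along the singular values of the observation operator, and carry only its visible part to that time by analytic continuation. The loss in the continuation then does not affect the leading term. This was suggested by Siu's theorem on Lelong numbers \cite{Siu}, which we do not use. For Theorem \ref{T2} we pass to an elliptic problem, as Landis and Oleinik \cite{LO} did for time-independent coefficients, and prove a maximum principle for the limiting growth rate. The lower bounds come from harmonic polynomials, corrected by weighted $L^2$ estimates of Carleman-H\"ormander type.

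Section \ref{sec2} collects the weighted estimates. Theorems \ref{T3}, \ref{T1} and \ref{T2} are proved in Sections \ref{sec3}, \ref{sec4} and \ref{sec5}. Section \ref{sec6} treats the followers, and the Appendix constructs the solutions used in the lower bounds.

\section{Weighted Sobolev spaces}\label{sec2}

We fix a ball $B_r(x_0)\subset\cO$, and write $B_R=B_R(0)$ and $|\cdot|_D$ for the norm of $L^2(D)$. The constants $c,C>0$ may depend on the fixed data of the problem, but not on $\ve$ or on the solution.

By \cite{EK}, the operator $Lv=-K^{-1}\dv(K\nabla v)$ is self-adjoint in $L^2(K)$ with form domain $H^1(K)$, it satisfies $L\ge N/2$, and $H^1(K)$ is compactly embedded in $L^2(K)$. For elements of $L^2(K)$, the symbols $|\cdot|$ and $(\cdot,\cdot)$ refer to that space. Put
\[
\Lambda=I+L,\qquad c_N=1+N/2,
\]
so that $|v|_{H^{\pm1}(K)}=|\Lambda^{\pm1/2}v|$.

After reversing time, the adjoint of \eqref{state} is
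\begin{equation}\label{adj}
\psi_t-\Delta\psi+a\psi-\dv(b\psi)=0,\qquad\psi(0)=\psi_0,
\end{equation}
where $a$ and $b$ are now evaluated at $T-t$. In the stationary case the equation makes sense for all $t>0$. Otherwise we extend the coefficients by zero. Define
\[
\|\xi\|_{\bar x,\sigma}^2=\sigma^{-N/2}\int_{\re^N}|\xi|^2e^{-|x-\bar x|^2/4\sigma}dx,\qquad\|\xi\|_\sigma=\|\xi\|_{0,\sigma},
\]
and let $Y_\sigma$ be the Hilbert space with norm $\|\cdot\|_\sigma$. For the pairing $\int z\xi\,dx$, the dual of $X$ is $Y_\Theta$ and the dual of $L^2(K)$ is $Y_1$. If $\sigma'<\sigma$, then $\|\xi\|_{\bar x',\sigma'}$ is bounded by a multiple of $\|\xi\|_{\bar x,\sigma}$, for any two centres.

\begin{lemma}\label{energy}
If $\sigma'=\sigma-\frac34|t|>0$, then
\[
\int|\psi(t)|^2e^{-|x-\bar x|^2/4\sigma'}dx\le e^{C|t|}\int|\psi_0|^2e^{-|x-\bar x|^2/4\sigma}dx .
\]
This holds for $t\ge0$, and likewise from any initial time. In the stationary case it also holds for complex $t$ with $|\arg t|\le\pi/4$.
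\end{lemma}

\begin{proof}
Let $\psi_0\in L^2(\re^N)$. The function $\phi=|x-\bar x|^2/(4\sigma-3t)$ satisfies $\phi_t=\frac34|\nabla\phi|^2$. Let $A_0,A_1,A_2$ be the norms of $\psi$, $\nabla\psi$, $\psi\nabla\phi$ in $L^2(e^{-\phi}dx)$. Integration by parts gives
\[
\tfrac12(A_0^2)'\le-A_1^2+A_1A_2-\tfrac38A_2^2+CA_0(A_0+A_1+A_2)\le CA_0^2,
\]
because the quadratic form in $(A_1,A_2)$ is negative definite. Along the ray $\arg t=\vartheta$, the term $-A_1^2$ becomes $-A_1^2\cos\vartheta$. The form remains negative definite since $\cos\vartheta>2/3$. Solutions with weighted data are defined by density, and satisfy the same bound.
\end{proof}

Choose a point $(\bar x,\bar t)$, called the \emph{pole}. Consider a solution starting at time $\bar t-\sigma_0$, with $\sigma_0\le2\Theta$ and $\|\psi(\bar t-\sigma_0)\|_{\bar x,\sigma_0}<\infty$. For $\sigma=\sigma_0e^{-s}$, $s\ge0$, put
\[
p(y,s)=K(y)^{-1}\psi(\bar x+\sqrt\sigma\,y,\bar t-\sigma).
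\]
Then $p$ is the variational solution of
\begin{equation}\label{sim}
p_s+Lp-\frac N2p=F:=-\sigma ap+\sqrt\sigma\,K^{-1}\dv(Kbp),
\end{equation}
and $|F|_{H^{-1}(K)}\le C\sqrt\sigma\,|p|$. We attach three functions to the pole:
\[
H(\sigma)=|p|=\|\psi(\bar t-\sigma)\|_{\bar x,\sigma},\qquad H_-(\sigma)=|p|_{H^{-1}(K)},\qquad\nu=\frac{H^2}{H_-^2}\ge1 .
\]
They satisfy
\begin{align}
H(\sigma')&\le CH(\sigma)\quad\mbox{for }\sigma'\le\sigma,\label{mono}\\
|\psi(\bar t)|_{B_R(\bar x)}&\le Ce^{R^2/2\sigma}H(\sigma),\label{final}\\
H(\sigma)&\le\sigma^{-N/4}|\psi(\bar t-\sigma)|_{B_r(\bar x)}+Ce^{-r^2/40\sigma}H(2\sigma).\label{tail}
\end{align}
Indeed, testing \eqref{sim} with $p$ and using $L\ge N/2$ gives $(|p|^2)_s\le C\sqrt\sigma|p|^2$, hence \eqref{mono}. Inequality \eqref{final} is Lemma \ref{energy} between the times $\bar t-\sigma$ and $\bar t$. For \eqref{tail}, apply the lemma between $\bar t-2\sigma$ and $\bar t-\sigma$. It controls the integral with weight $e^{-|x-\bar x|^2/5\sigma}$, and so the part of $H(\sigma)$ outside $B_r(\bar x)$.

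\begin{lemma}\label{freq}
If $H(\sigma_0)\ne0$, then $H$ never vanishes, and
\begin{equation}\label{nu}
\nu(\sigma')\le e^{C\sigma}\nu(\sigma)\quad\mbox{for }\sigma'\le\sigma,\qquad\Big|\sigma\frac{d}{d\sigma}\log H_--\nu\Big|\le C\sqrt\nu .
\end{equation}
Suppose also that $b=0$. For $\sigma_3<\sigma_2\le\sigma_1\le\sigma_0$,
\begin{equation}\label{three}
H(\sigma_2)\le e^{C(\sigma_1-\sigma_2)}H(\sigma_1)^{1-\theta}H(\sigma_3)^\theta,\qquad\theta=\frac{\log(\sigma_1/\sigma_2)}{\log(\sigma_1/\sigma_3)},
\end{equation}
and for $2\sigma\le\sigma_0$,
\begin{equation}\label{doub}
\nu(\sigma)\le\log_2\frac{H(2\sigma)}{H(\sigma)}+C .
\end{equation}
\end{lemma}

\begin{proof}
Let $z\ne0$ be a strong solution of $z_s+\Lambda z=G$, and put $\lambda=(\Lambda z,z)/|z|^2$. Then
\begin{equation}\label{abs}
\begin{gathered}
\lambda_s=2\,\frac{(\Lambda z-\lambda z,G)-|\Lambda z-\lambda z|^2}{|z|^2}\le\frac{|G|^2}{2|z|^2},\\
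\big|(\log|z|)_s+\lambda\big|\le\frac{|G|}{|z|}.
\end{gathered}
\end{equation}
Take $z=e^{-c_Ns}\Lambda^{-1/2}p$. Then $\lambda=\nu$ and $|G|\le C\sqrt{\sigma\nu}\,|z|$, which gives \eqref{nu} as long as $z\ne0$. In particular $\log|z|$ stays bounded on bounded intervals of $s$, so $z$ never vanishes.

If $b=0$, take $z=e^{-c_Ns}p$, which is a strong solution for $s>0$. Now $|G|\le C\sigma|z|$. By \eqref{abs}, $\widetilde\lambda=\lambda+C\sigma^2$ is nondecreasing in $\sigma$, and
\begin{equation}\label{slope}
\sigma\frac d{d\sigma}\log H=\widetilde\lambda-c_N+O(\sigma).
\end{equation}
Thus $\log H$ is a convex function of $\log\sigma$ plus a $C$-Lipschitz function of $\sigma$. Since $\theta(\sigma_1-\sigma_3)\le\sigma_1-\sigma_2$, we obtain \eqref{three}. Finally, $|p|^2\le|p|_{H^1(K)}|p|_{H^{-1}(K)}$ gives $\nu\le\lambda$, and \eqref{doub} follows by integrating \eqref{slope} over $(\sigma,2\sigma)$.
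\end{proof}

\section{Approximate controllability with general potentials}\label{sec3}

For a solution of \eqref{adj} with $\psi_0\in Y_\Theta$, put
\[
\omega(\psi)=|\psi|_{\cO\times(0,T)},
\]
\[
\cN_1(\psi)=H_-(\Theta),\qquad\cN_2(\psi)=H(1)=\|\psi(T)\|_1,\qquad\cN_3(\psi)=|\psi(T)|_E,
\]
where $H$ and $H_-$ refer to the pole $(0,\Theta)$. Note that $\cN_1(\psi)$ is the norm of $\psi_0$ in the dual of $X^1$. All four quantities are at most $C\|\psi_0\|_\Theta$. Let $\cD_j(\ve)$ be the least $D\in[0,\infty]$ such that
\begin{equation}\label{obs}
\cN_j(\psi)\le D\,\omega(\psi)+\ve\|\psi_0\|_\Theta\quad\mbox{for all }\psi_0\in Y_\Theta .
\end{equation}
By density it suffices to test \eqref{obs} on $L^2(\re^N)$. Define $\cD_3^\flat$ in the same way, with $|\psi_0|_{\re^N}$ in place of $\|\psi_0\|_\Theta$. Then $\cD_3^\flat\le\cD_3$.

\begin{proposition}\label{reduce}
For each $\eta\in(0,1)$ there is $C_\eta$ such that, for $j=1,2,3$ and all $\ve>0$,
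\[
\cD_j((1+\eta)\ve)-C_\eta\ve\le\cC_j(\ve)\le\cD_j((1-\eta)\ve)+C_\eta\ve .
\]
If the error in \eqref{tol} is measured in $L^2(\re^N)$, the same holds for $\cC_3$ and $\cD_3^\flat$.
\end{proposition}

The proof is given in Section \ref{sec6}. Since $\eta$ is arbitrary, it is enough to prove the three theorems with $\cD_j$ in place of $\cC_j$.

\begin{lemma}\label{conc}
Take the pole $(x_0,T)$. If $k$ is large and $\nu\le k$ on $(0,\sigma_1]$, then
\[
H(\sigma)\le(Ck\sigma)^{k+C\sqrt k}\,|\psi|_{\cO\times(T-\sigma_1,T)}\quad\mbox{for }1/k\le\sigma\le\sigma_1 .
\]
\end{lemma}

\begin{proof}
By \eqref{nu},
\begin{equation}\label{grow}
H(\sigma)\le\sqrt k\,(\sigma/\sigma')^{k+C\sqrt k}H(\sigma')\quad\mbox{for }\sigma'\le\sigma\le\sigma_1 .
\end{equation}
Let $c_0=\min\{1/2,r^2/80\}$ and $\sigma'\le c_0/k$. Then $H(2\sigma')\le e^kH(\sigma')$, so the last term of \eqref{tail} can be absorbed:
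\[
H(\sigma')\le2(\sigma')^{-N/4}|\psi(T-\sigma')|_\cO .
\]
Choose $\sigma'\in(c_0/2k,c_0/k)$ at which $|\psi(T-\sigma')|_\cO^2$ does not exceed its mean over that interval, and use \eqref{grow}.
\end{proof}

\begin{proposition}\label{global}
If $\ell$ is large, $\|\psi_0\|_\Theta=1$ and $\cN_2(\psi)\ge e^{-\ell}$, then $\omega(\psi)\ge e^{-C\ell\log\ell}$.
\end{proposition}

\begin{proof}
By \eqref{mono} and Lemma \ref{energy},
\[
\|\psi(T/2)\|_{\Theta-T/2}\ge ce^{-\ell},\qquad\|\psi(T/2)\|_{\Theta-3T/8}\le C .
\]
By the second bound, the region $|x|>R$ contributes at most $Ce^{-cR^2}$ to the first norm. Hence $|\psi(T/2)|_{B_R}\ge ce^{-\ell}$ for $R=C\sqrt\ell$.

Now take the pole $(x_0,T)$. We have $H(T/2)\ge e^{-C\ell}$ and $H(T)\le C$. Put $\nu_1=\nu(T/2)$. By \eqref{nu}, $\nu\ge c\nu_1$ on $[T/2,T]$, and therefore
\[
e^{-C\ell}\le\sqrt{\nu_1}\,H_-(T/2)\le C\sqrt{\nu_1}\,e^{-c\nu_1}.
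\]
So $\nu_1\le C\ell$, and then $\nu\le C\ell$ on $(0,T/2]$. Apply Lemma \ref{conc} with $\sigma=\sigma_1=T/2$.
\end{proof}

\begin{proposition}\label{local}
Let $0<\delta\le T$. There is $C_0\ge1$ such that, for every $R\ge1$, every $\ell\ge\ell_0(R)$ and every solution on $[T-\delta,T]$,
\[
|\psi(T)|_{B_R(x_0)}\le(C_0R)^{2\ell/\log\ell}\,|\psi|_{\cO\times(T-\delta,T)}+e^{-\ell}\|\psi(T-\delta)\|_{x_0,\delta}.
\]
\end{proposition}

\begin{proof}
Take the pole $(x_0,T)$. We may assume that $H(\delta)=1$ and that the left side is at least $e^{-\ell}$. Put
\[
\sigma_1=(\log\ell)^2/\ell,\qquad\sigma_2=1/\log\ell,\qquad\nu_1=\nu(\sigma_1).
\]
By \eqref{final}, $H(\sigma_1)\ge e^{-(1+o(1))\ell}$. If $\nu_1\ge\sqrt\ell$, then \eqref{nu} gives $\nu-C\sqrt\nu\ge(1-o(1))\nu_1$ on $[\sigma_1,\sigma_2]$. As $H_-(\sigma_2)\le C$, it follows that
\[
H(\sigma_1)\le C\sqrt{\nu_1}\exp\big(-(1-o(1))\nu_1\log\ell\big).
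\]
In either case $\nu_1\le(1+o(1))\ell/\log\ell$. By \eqref{nu} again, $\nu\le k$ on $(0,\sigma_1]$ for some $k=(1+o(1))\ell/\log\ell$. For large $\ell$ we have $R^2/k\le\sigma_1$. So \eqref{final} and Lemma \ref{conc} give
\[
|\psi(T)|_{B_R(x_0)}\le Ce^{k/2}H(R^2/k)\le(CR^2)^{k+C\sqrt k}\,|\psi|_{\cO\times(T-\delta,T)},
\]
with $C$ independent of $R$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T3}.} Normalize $\|\psi_0\|_\Theta=1$. Only solutions with $\cN_j(\psi)>\ve$ matter in \eqref{obs}, so Proposition \ref{global} gives $\cD_2(\ve)\le e^{C\ell\log\ell}$. The bound for $\cD_3$ is Proposition \ref{local}, with $\delta=T$, with $E\subset B_R(x_0)$, and with $2\ell$ in place of $\ell$.

If $\cN_1(\psi)>\ve$, then $\nu(\Theta)\le\ve^{-2}$ for the pole $(0,\Theta)$. By \eqref{nu}, $\cN_2(\psi)\ge H_-(1)\ge e^{-C/\ve^2}$. Proposition \ref{global}, with $C/\ve^2$ in place of $\ell$, gives the upper bound for $\cD_1$.

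For the lower bound, fix $\chi\in C_c^\infty(B_1)$ with $|\chi|_{\re^N}=1$ and a unit vector $e_1$. Choose $\psi_0$ so that $p(y,0)=K(y)^{-1/2}\chi(y-Re_1)$. Then $|p(0)|=1$ and $|p(0)|_{H^1(K)}\le CR$. Hence $\cN_1(\psi)\ge2\ve$ for $R=c/\ve$. By Lemma \ref{energy} and $T<\Theta$, we have $\omega(\psi)\le C\|\psi_0\|_T\le Ce^{-cR^2}$. Thus $\cD_1(\ve)\ge c\,\ve\,e^{c/\ve^2}$. \qed

\section{The asymptotic cost in the weighted spaces}\label{sec4}

In this section and the next, the equation is stationary. Put
\[
\delta=\min\{T/2,1/16\},\qquad\Sigma=\{t\in\mathbb C:\ 0<|t|<7\Theta/6,\ |\arg t|<\pi/4\}.
\]
For $\psi_0\in L^2(\re^N)$, the solution $\psi(t)=e^{t(\Delta-a)}\psi_0$ is holomorphic in $\Sigma$. By Lemma \ref{energy},
\begin{equation}\label{sector}
\|\psi(t)\|_{1/8}\le C\|\psi_0\|_\Theta\quad\mbox{for }t\in\Sigma .
\end{equation}

The main step shows that a solution which is very small on $\cO$ must decay at a definite rate.

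\begin{proposition}\label{key}
Let $0<\eta<1$ and $k\ge k_0(\eta)$. Suppose that $\psi_0\in L^2(\re^N)$, $\|\psi_0\|_\Theta=1$ and
\begin{equation}\label{small}
\omega(\psi)\le e^{-(1+\eta)k\log k}.
\end{equation}
Then, for the pole $(0,\Theta)$,
\[
H(\Theta e^{-s})\le e^{-(1-\eta)ks}\quad\mbox{for }0\le s\le S .
\]
\end{proposition}

\begin{proof}
{\bf Step 1. Splitting.} Let $\cR:Y_{1/8}\to L^2(\cO\times(0,\delta))$ send an initial datum to the restriction of its solution. It is bounded by Lemma \ref{energy}. Let $\Pi$ be the spectral projection of $\cR^*\cR$ for the interval $[e^{-2k\log k},\infty)$. Then
\begin{equation}\label{proj}
\|\Pi\xi\|_{1/8}\le e^{k\log k}|\cR\xi|_{\cO\times(0,\delta)},\qquad|\cR(I-\Pi)\xi|_{\cO\times(0,\delta)}\le e^{-k\log k}\|\xi\|_{1/8}.
\end{equation}
For $t\in[T/4,T/2]$, time invariance gives $|\cR\psi(t)|_{\cO\times(0,\delta)}\le\omega(\psi)$. Hence $\|\Pi\psi(t)\|_{1/8}\le e^{-\eta k\log k}$ on this segment.

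The function $\log\|\Pi\psi(t)\|_{1/8}$ is subharmonic in $\Sigma$, and bounded above by \eqref{sector}. Let $\kappa>0$ be the harmonic measure of the segment in $\Sigma\setminus[T/4,T/2]$, seen from $\Theta-\delta$. It does not depend on $k$. The two-constants theorem gives
\begin{equation}\label{visible}
\|\Pi\psi(\Theta-\delta)\|_{1/8}\le Ce^{-\kappa\eta k\log k}.
\end{equation}

{\bf Step 2. The remaining part.} Let $\widehat\psi$ be the solution equal to $(I-\Pi)\psi(\Theta-\delta)$ at time $\Theta-\delta$. Let $\widehat H$ be its function $H$ for the pole $(x_0,\Theta)$. By \eqref{sector}, \eqref{mono} and \eqref{proj},
\[
\widehat H\le C\ \mbox{ on }(0,\delta],\qquad|\widehat\psi|_{\cO\times(\Theta-\delta,\Theta)}\le Ce^{-k\log k}.
\]
Put $\sigma_*=1/(k\log^2k)$. Averaging \eqref{tail} over $(\sigma_*,2\sigma_*)$, we find $\sigma_3$ in this interval with
\[
\widehat H(\sigma_3)\le k^Ce^{-k\log k}+Ce^{-ck\log^2k}\le e^{-(1-o(1))k\log k}.
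\]
Fix $\sigma<\delta/2$, independent of $k$, and apply \eqref{three} with $\sigma_1=\delta$ and $\sigma_2=2\sigma$. Here $\theta\sim\log(\delta/2\sigma)/\log k$, so
\[
\widehat H(2\sigma)\le(2\sigma/\delta)^{(1-o(1))k}.
\]
By \eqref{visible} and \eqref{mono}, the contribution of $\psi-\widehat\psi$ is smaller than any exponential $e^{-Ck}$. So the same bound holds for $\|\psi(\Theta-2\sigma)\|_{x_0,2\sigma}$.

{\bf Step 3. Return to the pole $(0,\Theta)$.} By Lemma \ref{energy},
\[
H(\sigma)\le C_\sigma\|\psi(\Theta-\sigma)\|_{x_0,5\sigma/4}\le C_\sigma\|\psi(\Theta-2\sigma)\|_{x_0,2\sigma}\le(2\sigma/\delta)^{(1-o(1))k}.
\]
Since $H(\Theta)=1$, inequality \eqref{three} at the scales $\sigma<\Theta e^{-s}\le\Theta$ yields
\[
\log H(\Theta e^{-s})\le s\Big(C-(1-o(1))\,k\,\frac{\log(\delta/2\sigma)}{\log(\Theta/\sigma)}\Big).
\]
The quotient tends to $1$ as $\sigma\to0$. Choose $\sigma$ so that it exceeds $1-\eta/2$, and then take $k$ large.
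\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.} Let $0<\eta<1/2$.

{\bf Step 1. Upper bounds.} Let $\psi$ be as in Proposition \ref{key}, and put $k'=(1-\eta)k$. Then $|p(s)|\le e^{-k's}$ on $[0,S]$. In particular $\cN_2(\psi)\le e^{-k'S}$. Integrating \eqref{sim} over $(0,S)$, we get
\[
p(0)=\Lambda P+\xi,\qquad P=\int_0^Sp\,ds,\qquad\xi=p(S)+\int_0^S(\sigma a-c_N)p\,ds,
\]
with $|P|\le1/k'$ and $|\xi|\le C/k'$. Therefore
\[
\cN_1(\psi)^2=(P,p(0))+(\Lambda^{-1}\xi,p(0))\le\frac1{k'}+\frac C{k'}\,\cN_1(\psi),
\]
and so $\cN_1(\psi)\le(k')^{-1/2}+C/k'$.

Choose
\[
k=\frac1{(1-2\eta)\ve^2}\quad\mbox{if }j=1,\qquad k=\frac\ell{(1-\eta)S}\quad\mbox{if }j=2 .
\]
For small $\ve$, condition \eqref{small} then implies $\cN_j(\psi)\le\ve$. If \eqref{small} fails, we use $\cN_j(\psi)\le C$. Hence $\cD_j(\ve)\le Ce^{(1+\eta)k\log k}$. Letting $\eta\to0$ gives both upper bounds.

{\bf Step 2. Lower bounds.} Let $\zeta_m$ be the solution of $\Delta\zeta=a\zeta$ given by Proposition \ref{harm}. It belongs to every $Y_\sigma$, and so does its gradient, by interior estimates. Thus $\psi(t)\equiv\zeta_m$ is the solution of \eqref{adj} with datum $\zeta_m$. For any pole with $\bar x=0$ we have $H(\sigma)=\|\zeta_m\|_\sigma$.

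By \eqref{zm}, $\omega(\psi)\le C^m$. Also, uniformly for $\sigma\le2\Theta$,
\begin{equation}\label{up}
H(\sigma)\le C\sigma^{-N/4}\sup_{R>0}R^me^{R^{3/2}-R^2/8\sigma}\le\sigma^{-N/4}\Big(\frac{4\sigma m}e\Big)^{m/2}e^{o(m)}.
\end{equation}
For each fixed $\beta>0$, \eqref{zm} bounds the norm of $\zeta_m$ on the annulus $1<|x|<1+\beta$ from below, uniformly for large $m$. Hence $H(1/4m)\ge e^{-m/2-o(m)}$.

Apply \eqref{three} with $\sigma_1=\sigma$ and $\sigma_2=1/4m$, and let $\sigma_3\to0$ with $m$ fixed. By \eqref{up} we obtain $H(1/4m)\le C(4m\sigma)^{N/4-m/2}H(\sigma)$. Consequently
\[
H(\sigma)=\Big(\frac{4\sigma m}e\Big)^{m/2}e^{o(m)}\quad\mbox{for each fixed }\sigma\le2\Theta .
\]
Together with \eqref{doub} at $\sigma=\Theta$, this gives
\[
\cN_1(\psi)\ge\Big(\frac{2-o(1)}m\Big)^{1/2}\|\zeta_m\|_\Theta,\qquad\cN_2(\psi)=e^{-mS/2+o(m)}\|\zeta_m\|_\Theta .
\]
Take $m=\lfloor2(1-\eta)\ve^{-2}\rfloor$ if $j=1$, and $m=\lfloor2(1-\eta)\ell/S\rfloor$ if $j=2$. For small $\ve$ we have $\cN_j(\psi)\ge(1+\eta/3)\ve\|\zeta_m\|_\Theta$. Then \eqref{obs} gives
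\[
\cD_j(\ve)\ge\frac\eta3\,\ve\,C^{-m}m^{m/2}.
\]
Since $\ell=O(m)$, the logarithm of the right side is $(\frac12+o(1))m\log m$. Let $\eta\to0$. \qed

\section{The asymptotic cost for localized data}\label{sec5}

We use the following Carleman estimate \cite[Theorem 8.3.1]{Ho}. Let $V$ be a ball and let $\phi$ be smooth on $\overline V$. Suppose that, at every point of $\overline V$, we have $\nabla\phi\ne0$ and
\begin{equation}\label{pc}
\phi''(\xi,\xi)+\phi''(\nabla\phi,\nabla\phi)<0\quad\mbox{whenever }\xi\perp\nabla\phi,\ |\xi|=|\nabla\phi| .
\end{equation}
Then, for large $\tau$,
\begin{equation}\label{carl}
\tau^{3/2}|e^{-\tau\phi}\varphi|_V\le C|e^{-\tau\phi}\Delta\varphi|_V\quad\mbox{for all }\varphi\in H_0^2(V).
\end{equation}
By summation, it holds with the same constant for vector-valued $\varphi$.

\medskip
\noindent{\bf Proof of Theorem \ref{T2}.} As $\cD_3^\flat\le\cD_3$, it suffices to bound $\cD_3$ from above and $\cD_3^\flat$ from below.

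Take any sequence $\ell\to\infty$, and any solutions $\psi=\psi^\ell$ with $\psi_0\in L^2(\re^N)$ and $\|\psi_0\|_\Theta=1$. Put
\[
\tau=2\ell/\log\ell,\qquad\beta=\omega(\psi)+e^{-\ell}.
\]
In Steps 1--3 we prove that
\begin{equation}\label{goal}
\limsup\ \tau^{-1}\log\big(\cN_3(\psi)/\beta\big)\le\gamma .
\end{equation}
Since the sequence is arbitrary, this means that $\cN_3(\psi)\le e^{(\gamma+o(1))\tau}(\omega(\psi)+e^{-\ell})$ uniformly in $\psi$. As $\tau=o(\ell)$, the upper bound follows on replacing $\ell$ by $(1+\eta)\ell$ and letting $\eta\to0$.

{\bf Step 1. An elliptic system.} Let $\mu=\ell^{5/4}$ and $M=\lceil\ell\rceil$. The functions
\[
U_j=\beta^{-1}\mu^{-j}\partial_t^j\psi
\]
solve \eqref{adj}, and $\Delta U_j=aU_j+\mu U_{j+1}$. Let $I=[T/2,T]$. By \eqref{sector} and Cauchy's inequalities on discs of fixed radius,
\begin{equation}\label{cauchy}
\|U_j(t)\|_{1/8}\le Ce^\ell(C\ell^{-1/4})^j\quad\mbox{for }t\in I,\ 0\le j\le M+1 .
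\end{equation}

Next, $G(t)=\int_{T/2}^t\psi(t')\,dt'$ is holomorphic and bounded in $\Sigma$ with values in $L^2(\cO)$, and $|G|_\cO\le C\beta$ on $I$. The Green function $g_I$ of $\mathbb C\setminus I$ satisfies $g_I(t)\le C\,\mathrm{dist}(t,I)^{1/2}$. Since $\beta\ge e^{-\ell}$, the maximum principle in a fixed ellipse $\{g_I\le c\}\subset\Sigma$ gives there
\[
|G(t)|_\cO\le C\beta\exp\big(C\ell\,\mathrm{dist}(t,I)^{1/2}\big).
\]
Cauchy's inequalities on discs of radius $(M+1)/\mu$ now yield
\begin{equation}\label{onO}
|U_j(t)|_\cO\le C\mu\,e^{C\ell^{7/8}}=e^{o(\tau)}\quad\mbox{for }t\in I,\ 0\le j\le M .
\end{equation}

Put $U=(U_0(T),\dots,U_M(T))$ and $W=\mu U_{M+1}(T)$. Apply Proposition \ref{local} to each $U_j$, using \eqref{cauchy} and \eqref{onO}. For every fixed $R\ge1$ we obtain
\begin{equation}\label{system}
\left|\begin{array}{l}
|\Delta U|\le2\mu|U|+|W|\ \mbox{ pointwise},\qquad W\to0\mbox{ in }L^2_{\rm loc}(\re^N),\\[4pt]
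|U|_\cO\le e^{o(\tau)},\qquad|U|_{B_R(x_0)}\le(C_0R)^\tau e^{o(\tau)}.
\end{array}\right.
\end{equation}

{\bf Step 2. The limiting growth rate.} Define
\[
\Psi(x)=\lim_{\varrho\to0}\ \limsup_{\ell\to\infty}\ \tau^{-1}\log^+|U|_{B_\varrho(x)}.
\]
This function is upper semicontinuous. By \eqref{system},
\begin{equation}\label{lelong}
\Psi=0\ \mbox{ in }\cO,\qquad0\le\Psi(x)\le\log^+|x|+C .
\end{equation}
We claim that, for smooth $\phi$, the function $\Psi-\phi$ has no local maximum at a point $x_1$ where $\nabla\phi\ne0$ and \eqref{pc} holds.

Suppose that it has one. Then $\Psi(x_1)>0$, since otherwise $\phi$ would have a local minimum at $x_1$. Add a constant and $|x-x_1|^4$ to $\phi$. On a small closed ball $\overline V$ about $x_1$, we may then assume that $\phi>0$, that \eqref{carl} holds, that $\phi(x_1)=\Psi(x_1)$, and that $\Psi<\phi$ elsewhere.

Let $\chi\in C_c^\infty(V)$ equal $1$ near $x_1$, and apply \eqref{carl} to $\chi U$. Since $\mu=o(\tau^{3/2})$, the term $2\mu|U|$ is absorbed, and
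\[
|e^{-\tau\phi}\chi U|_V\le C|e^{-\tau\phi}W|_V+C\big|e^{-\tau\phi}(|U|+|\nabla U|)\big|_{\mathrm{supp}\nabla\chi}.
\]
The first term is $O(e^{-c\tau})$, because $\phi>0$. On $\mathrm{supp}\nabla\chi$ the maximum of $\Psi-\phi$ is negative. Cover this set by finitely many small balls, and use the interior estimate
\[
|\nabla U|_{B_\varrho(x)}\le C_\varrho\big(\mu|U|_{B_{2\varrho}(x)}+|W|_{B_{2\varrho}(x)}\big).
\]
This shows that the second term is also $O(e^{-c\tau})$. Hence $\Psi(x_1)\le\max\{0,\phi(x_1)-c\}<\phi(x_1)$, a contradiction.

{\bf Step 3. Comparison with $g$.} We show that $\Psi\le g$. As $g$ is continuous, \eqref{goal} then follows by covering $\overline E$ with finitely many small balls.

In case (a), take $r'<r$ and $\eta>0$, and put
\[
\phi=h\big(\log^+(|x-x_0|/r')\big),\qquad h(t)=(1+\eta)t+\eta(1-e^{-t}).
\]
If $\Psi-\phi$ were positive somewhere, then by \eqref{lelong} it would attain its maximum at a point outside $\cO$. There $\nabla\phi\ne0$, and the left side of \eqref{pc} equals $|\nabla\phi|^2h''/|x-x_0|^2<0$. This contradicts Step 2. Let $\eta\to0$ and $r'\to r$.

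In case (b), condition \eqref{pc} reads $\Delta\phi<0$. We first show that $\Psi$ is subharmonic. If it is not, there is a quadratic polynomial $\phi$ with $\Delta\phi<0$ such that $\Psi-\phi$ has a strict local maximum at some $x_1$. By Step 2, $\nabla\phi(x_1)=0$. We remove this critical point by a device of Imbert and Silvestre \cite{IS}.

Let $e$ be a unit eigenvector of $\phi''$ with eigenvalue $\lambda<0$. For small $\eta>0$, the function $\Psi-\phi+\eta|(x-x_1)\cdot e|$ has a local maximum at a nearby point $x_2$. Changing the sign of $e$ if necessary, assume that $(x_2-x_1)\cdot e\ge0$. Put $\widetilde\phi=\phi-\eta(x-x_1)\cdot e$. Then $\Psi-\widetilde\phi$ also has a local maximum at $x_2$, while
\[
\Delta\widetilde\phi<0,\qquad\partial_e\widetilde\phi(x_2)=\lambda(x_2-x_1)\cdot e-\eta<0 .
\]
This contradicts Step 2, so $\Psi$ is subharmonic.

A connected plane set with more than one point is non-thin at every point of its closure \cite[Theorem 3.8.3]{Ra}. Since $\cO$ has finitely many components, it follows that $\Psi=0$ on $\overline\cO$, and also that $g$ is continuous. The maximum principle and \eqref{lelong} now give $\Psi\le g$.

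{\bf Step 4. The lower bound.} Fix a small $\eta>0$. Let $\zeta$ be given by Proposition \ref{extremal}, with $m\sim2(1-\eta)\ell/\log\ell$. Put $R=\sqrt m\log m$ and $\psi_0=\zeta\chi_{B_R}$. By the last bound in \eqref{ext}, for small $\ve$,
\[
|\psi_0|_{\re^N}\le\exp\Big((1+\eta+o(1))\frac m2\log m\Big)\le e^\ell,
\]
and
\[
\|\zeta-\psi_0\|_\Theta\le\sum_{j\ge0}e^{-4^jR^2/8\Theta}|\zeta|_{B_{2^{j+1}R}}\longrightarrow0 .
\]
The solution with datum $\zeta$ is constant in time. So the first two bounds in \eqref{ext} give $\omega(\psi)\le C$ and $\cN_3(\psi)\ge ce^{(\gamma-\eta)m}$. Since $\ve|\psi_0|_{\re^N}\le1$, we conclude that $\cD_3^\flat(\ve)\ge ce^{(\gamma-\eta)m}$. Let $\eta\to0$. \qed

\section{The Nash equilibrium}\label{sec6}

\noindent{\bf Proof of Proposition \ref{reduce}.} Let $L_0f$ and $L_iw_i$ be the final states produced from zero data by each control alone. In similarity variables the sources belong to $L^2(0,S;L^2(K))$, since their supports are bounded. The solutions therefore belong to $C([0,S];H^1(K))$, by the usual parabolic regularity \cite[Theorem 5.1]{JM}. So these operators are bounded with values in $X^1$, and compact with values in $X$.

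Let $L_i^*$ be the adjoint of $L_i$ for the unweighted $L^2$ products, and put
\[
Qe=\sum_{i=1}^n\alpha_iL_iL_i^*(\rho_i^2e).
\]
Then $Q$ is compact from $L^2(\re^N)$ to $X$, and hence on each of these spaces.

Let $\bar u$ be the uncontrolled solution starting from $u_0$. Put $z=u^T-\bar u(T)$ and $e=u(T)-u^T$. As $J_i$ is convex in $w_i$, the followers are in equilibrium if and only if $w_i=-\alpha_iL_i^*(\rho_i^2e)$ for all $i$. Thus the equilibria for $f$ correspond to the solutions $e\in X$ of
\[
(I+Q)e=L_0f-z .
\]
The set of all $L_0f-(I+Q)e$ with $|f|_{\cO\times(0,T)}\le D$ and $|e|_X\le\ve$ is convex and weakly compact. Moreover,
\[
\int(L_0f)\psi_0\,dx=\int_0^T\!\!\int_\cO f(t)\psi(T-t)\,dx\,dt,\qquad\int\bar u(T)\psi_0\,dx=\int u_0\psi(T)\,dx .
\]
Let $Q^*$ be the transpose of $Q$, acting on $Y_\Theta$. By separation, $\cC(u_0,u^T;\ve)\le D$ if and only if, for all $\psi_0\in Y_\Theta$,
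\begin{equation}\label{dual}
\int u^T\psi_0\,dx-\int u_0\psi(T)\,dx\le D\,\omega(\psi)+\ve\|(I+Q^*)\psi_0\|_\Theta .
\end{equation}
Taking the supremum over the data, we see that $\cC_j(\ve)$ is the least $D$ for which
\begin{equation}\label{dual2}
\cN_j(\psi)\le D\,\omega(\psi)+\ve\|(I+Q^*)\psi_0\|_\Theta\quad\mbox{for all }\psi_0\in Y_\Theta .
\end{equation}

To compare \eqref{dual2} with \eqref{obs}, it suffices to prove that
\[
\|Q^*\psi_0\|_\Theta\le\eta\|\psi_0\|_\Theta+C_\eta\,\omega(\psi).
\]
We use Ehrling's compactness argument. If the inequality fails, there are unit vectors $\psi_0^k$ with $\omega(\psi^k)\to0$ and $\|Q^*\psi_0^k\|_\Theta>\eta$. A weak limit $\psi_0$ satisfies $\omega(\psi)=0$. Then $\psi(T)=0$ by Proposition \ref{global}, and $\psi_0=0$ by Lemma \ref{freq}. Compactness gives $Q^*\psi_0^k\to0$ along a subsequence, a contradiction.

The same proof applies with $L^2(\re^N)$ in place of $X$ and $Y_\Theta$. \qed

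\begin{remark}\label{indiv}
Under the hypotheses of Theorem \ref{T1} (for $j=2$) or Theorem \ref{T2} (for $j=3$), we have $\log\cC(u_0,0;\ve)\sim\log\cC_j(\ve)$ for a dense set of $u_0$ in $L^2(K)$ or $L^2(E)$, respectively.

\rm The upper bound holds for every $u_0$, by homogeneity. For each large integer $k$, choose $\psi^k$ with $\cN_j(\psi^k)=1$ that violates \eqref{dual2} for $\ve=e^{-k}$ and $D=\frac12\cC_j(e^{-k})$. If $|\int u_0\psi^k(T)\,dx|\ge k^{-4}$, then \eqref{dual} gives
\[
\cC(u_0,0;k^{-4}e^{-k})\ge\tfrac12k^{-4}\,\cC_j(e^{-k}).
\]
By monotonicity in $\ve$, it is enough that this hold for all large $k$. Take unit data $e_k$ with $\int e_k\psi^k(T)\,dx=1$. Given any datum $u_*$ and $\eta>0$, put $u_0=u_*+\eta\sum k^{-2}\xi_ke_k$, with $\xi_k$ independent and uniform on $[-1,1]$. The $k$th condition fails with probability at most $\eta^{-1}k^{-2}$, and the Borel-Cantelli lemma applies.
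\end{remark}

\section{Appendix: Stationary solutions with prescribed growth}\label{sec7}

Here $N\ge2$, $a\in L^\infty(\re^N)$ is real, and
\[
\varpi_k(x)=|x|^ke^{|x|^{3/2}}.
\]

\begin{lemma}\label{solve}
If $k$ is large and $F/\varpi_k\in L^2(\re^N)$, the equation $(\Delta-a)v=F$ has a solution in $\re^N$ with
\[
|v/\varpi_k|_{\re^N}\le Ck^{-1/6}|F/\varpi_k|_{\re^N}.
\]
\end{lemma}

\begin{proof}
For $\xi\in C_c^\infty(\re)$, a real number $\lambda$ and a smooth function $\Phi$, integration by parts gives
\begin{equation}\label{ode}
\int|\xi'-\lambda\xi|^2e^{2\Phi}ds\ge\int\big[(\Phi'+\lambda)^2+\Phi''\big]|\xi|^2e^{2\Phi}ds .
\end{equation}
Write $|x|=e^s$. On spherical harmonics of degree $j$,
\[
|x|^2\Delta=(\partial_s+j+N-2)(\partial_s-j).
\]
Let $k'=k+N/2-2$ and $\Phi=k's+e^{3s/2}$. Apply \eqref{ode} to the first factor, keeping only $\Phi''\ge e^{3s/2}$. Then apply it to the second factor with the weight $\Phi+3s/4$, keeping only the square. The total gain is at least
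\[
e^{3s/2}(k'+e^{3s/2})^2\ge(k')^{1/3}e^{4s}.
\]
Summing over the spherical harmonics, we get
\[
(k')^{1/6}|\varpi_k\varphi|_{\re^N}\le|\varpi_k\Delta\varphi|_{\re^N}\quad\mbox{for }\varphi\in C_c^\infty(\re^N\setminus\{0\}).
\]
As $k>2$, a cut-off at the origin extends this to $C_c^\infty(\re^N)$. For large $k$ the potential is absorbed, so $|\varpi_k\varphi|_{\re^N}\le Ck^{-1/6}|\varpi_k(\Delta-a)\varphi|_{\re^N}$. The Hahn-Banach and Riesz theorems, applied to the functional $\varpi_k(\Delta-a)\varphi\mapsto\int F\varphi\,dx$, give $v$.
\end{proof}

\begin{proposition}\label{harm}
Let $Z_m$ be a real spherical harmonic of large degree $m$, with mean square $1$. There is a real solution of $\Delta\zeta_m=a\zeta_m$ in $\re^N$ such that
\begin{equation}\label{zm}
\Big|\frac{\zeta_m}{\varpi_m}-Z_m\Big(\frac x{|x|}\Big)e^{-|x|^{3/2}}\Big|_{\re^N}\le Cm^{-1/6}.
\end{equation}
\end{proposition}

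\begin{proof}
The polynomial $P=|x|^mZ_m(x/|x|)$ is harmonic, and $|P/\varpi_m|_{\re^N}$ does not depend on $m$. Take $\zeta_m=P+v$, where $v$ is given by Lemma \ref{solve} with $F=aP$ and $k=m$.
\end{proof}

\begin{proposition}\label{extremal}
Assume the hypotheses of Theorem \ref{T2}, and let $0<\eta<\min\{1,\gamma\}$. There is an integer $d\ge1$ such that, for every large multiple $m$ of $d$, the equation $\Delta\zeta=a\zeta$ has a real solution in $\re^N$ with
\begin{equation}\label{ext}
|\zeta|_\cO\le C,\qquad|\zeta|_E\ge ce^{(\gamma-\eta)m},\qquad|\zeta|_{B_R}\le(CR)^{(1+\eta)m}e^{2R^{3/2}}
\end{equation}
for all $R\ge1$. The constants may depend on $\eta$, but not on $m$ or $R$.
\end{proposition}

\begin{proof}
{\bf Case (a).} Apply Proposition \ref{harm} with the origin moved to $x_0$, and take $\zeta=r^{-m}\zeta_m$ and $d=1$. The first and third bounds follow from \eqref{zm}. The set $E'=E\cap\{g>\gamma-\eta\}$ is open and nonempty. By averaging over rotations, we can choose $Z_m$ so that the mean of $Z_m((x-x_0)/|x-x_0|)^2$ over $E'$ is at least $1$. Then \eqref{zm} gives the second bound.

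{\bf Case (b).} Identify $\re^2$ with $\mathbb C$. The Fekete polynomials $q_d$ of $\overline\cO$, normalized by $\max_{\overline\cO}|q_d|=1$, satisfy $|q_d|^{1/d}\to e^g$ wherever $g>0$ \cite[Theorem 5.5.7]{Ra}. So there are a polynomial $q$ of some degree $d$ and a disc $B\subset E$, with centre $x_1$, such that
\[
|q|\le1\ \mbox{ on }\cO,\qquad|q|\ge e^{(\gamma-\eta)d}\ \mbox{ on }B .
\]
Put $P=q^{m/d}$ and $\Phi=A|x-x_1|^2$, with $A>0$ to be chosen. For $\varphi\in C_c^\infty(\re^2)$, integration by parts gives Carleman's inequality $|e^\Phi\bar\partial\varphi|_{\re^2}^2\ge2A|e^\Phi\varphi|_{\re^2}^2$. Applying it to $P\,\partial\varphi$ and then to $P\bar\varphi$, we obtain
\[
|e^\Phi P\Delta\varphi|_{\re^2}\ge8A\,|e^\Phi P\varphi|_{\re^2}.
\]
By duality, as in Lemma \ref{solve}, the equation $(\Delta-a)v=aP$ has a solution with
\[
|e^{-\Phi}v/P|_{\re^2}\le\frac{\|a\|_{L^\infty}}{8A-\|a\|_{L^\infty}}\,|e^{-\Phi}|_{\re^2}.
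\]
Fix $A$ so large that the fraction lies in $[0,1/4]$ and $|e^{-\Phi}|_B\ge\frac12|e^{-\Phi}|_{\re^2}$. Then $\zeta^0=P+v$ solves $\Delta\zeta^0=a\zeta^0$, and
\[
|\zeta^0|_\cO\le C,\qquad|\zeta^0|_B\ge ce^{(\gamma-\eta)m},\qquad|\zeta^0|_{B_{3R}}\le C_R(C_1R)^m\quad(R\ge1),
\]
where $C_1$ depends only on $q$.

It remains to correct the growth at infinity. Let $\cO\cup E\subset B_{R_0}$ with $R_0\ge1$, and let $R_1>R_0$. Take $\chi\in C_c^\infty(B_{2R_1})$ equal to $1$ on $B_{R_1}$. The function $F=(\Delta-a)(\chi\zeta^0)$ vanishes on $B_{R_1}$, and interior estimates give $|F|_{\re^2}\le C_{R_1}(C_1R_1)^m$. Lemma \ref{solve}, with $k=(1+\eta)m$, provides a solution of $(\Delta-a)v_1=F$ with
\[
|v_1/\varpi_k|_{\re^2}\le C_{R_1}(C_1R_1^{-\eta})^m .
\]
Fix $R_1$ so that $C_1R_0^2R_1^{-\eta}\le1/2$. Then $|v_1|_{B_{R_0}}\to0$ as $m\to\infty$. Hence $\chi\zeta^0-v_1$ solves the equation in $\re^2$ and satisfies \eqref{ext}. Either its real part or its imaginary part is the required $\zeta$.
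\end{proof}

\end{document}
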